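# A Short Proof of the Stability (over time) of Modified-CS and LS-CS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short, self-contained proof of Vaswani's stability theorem for modified-CS, an algorithm that recursively reconstructs sparse signal sequences from noisy measurements. The analytic part of the proof is one variance computation for a random sparse vector whose mean is the reconstruction error. It requires no sorting, block decomposition, restricted orthogonality estimate or polytope lemma. The constants also improve: the restricted isometry constant may be $1/4$ instead of $(\sqrt2-1)/2$, at the same order, and the error bound drops from $8.79\epsilon$ to $4\epsilon$. We also prove the companion theorems for modified-CS with add-LS-del and for LS-CS.

## I. Introduction

In this work, we revisit the stability results of Vaswani [1] for modified-CS [2] and Least Squares CS-residual (LS-CS) [3]. These two versions of compressive sensing (CS) feed each support estimate into the next reconstruction, so support errors could accumulate. The main result of [1], its Theorem 1, gives conditions under which this does not happen for modified-CS. Theorems 2 and 3 of [1] do the same for a refinement called add-LS-del and for LS-CS.

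The proof in [1] combines an induction over time with an error bound for a single time instant. That bound contains the analytic difficulty. It is quoted from Jacques [4], who adapted the sorted-block argument of Candès [5]. The longer version [6] includes a proof of the bound, but its stability theorem has the extra hypothesis $S_a\le S_0/6$ (the notation is given in Sec. II). Zhan and Vaswani [7] treat more general signal models, again following [5]. In the present setting they need restricted isometry of order $S_0+5S_a$ instead of $S_0+3S_a$. Chen and Li [8], [9] obtain single-time bounds under weaker conditions on the matrix; the proof in [8] rests on the polytope representation of Cai and Zhang [10].

We use Maurey's empirical method [11] instead. Oliveira [12, Lemma 5.1] used this method to extend a lower bound for a quadratic form from sparse vectors to all vectors, and Lecué and Mendelson [13, Lemma 2.7] applied it to $\ell_1$ recovery. These are the closest antecedents of our proof, and the sampling distribution and second-moment comparison below are theirs. They sample the whole vector. For modified-CS that gives a constant which deteriorates as $S_a/S_0$ grows, and it does not cover the full range of [1]. We leave the error unchanged on the true and estimated supports and sample only the rest, which removes this dependence.

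Notation and an overview follow in Secs. I-A and I-B, and Sec. II recalls the signal model. Sec. III proves the main theorem. Secs. IV and V treat the two companion theorems, and Sec. VI concludes.

### A. Notation and Problem Definition

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbf e_i$ for the $i$-th coordinate vector. The vector $v_U$ agrees with $v$ on the index set $U$ and vanishes elsewhere. The matrix $A_U$ consists of the columns of $A$ indexed by $U$. Its transpose is $A_U'$ and its pseudo-inverse is $A_U^\dagger$.

The restricted isometry constant $\delta_S$ is the least number such that
$$(1-\delta_S)\|z\|^2\le\|Az\|^2\le(1+\delta_S)\|z\|^2$$
for all $z$ with at most $S$ nonzero entries. The restricted orthogonality constant $\theta_{S,S'}$ is the least number such that $|\langle Az,Az'\rangle|\le\theta_{S,S'}\|z\|\|z'\|$ for all $z,z'$ with disjoint supports of sizes at most $S,S'$. Both are nondecreasing in their subscripts.

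The signal $x_t\in\mathbb R^m$ has support $N_t$, and we observe
$$y_t=Ax_t+w_t,\qquad\|w_t\|\le\epsilon .$$
At $t=0$, a matrix $A_0$ with more rows replaces $A$. We take $\epsilon>0$; Remark 2 covers $\epsilon=0$.

**Definition 1.** Let $\hat N_t$ be the support estimate produced at time $t$. For $t>0$, put
$$T=\hat N_{t-1},\qquad\Delta=N_t\setminus T,\qquad\Delta_e=T\setminus N_t .$$
The *misses* at time $t$ are $N_t\setminus\hat N_t$, and the *extras* are $\hat N_t\setminus N_t$.

In statements about a single time instant we drop the subscript $t$.

### B. Overview of Results

Theorems 1, 2 and 3 below imply the theorems with the same numbers in [1], and we check this after each statement. Each says that there are never any extras and that only coefficients of the smallest magnitude can be missed. The whole proof of the main theorem consists of Proposition 1, Lemma 1 and the paragraph after Theorem 1. None of our proofs relies on a cited result.

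**Remark 1.** In [1], all conclusions are printed for $t\ge0$. At $t=0$, however, the algorithms take $T=\emptyset$ and do not use $A$. Thus only the claim about $\hat N_t$ includes $t=0$, and the others concern $t>0$. The author's later version [6, Theorem 1] states the result this way.

## II. Signal Model for Studying Stability

Fix $r>0$ and integers $S_a\ge1$ and $d\ge2$. We say that index $i$ is at *level* $j$ at time $t$ if $|x_{t,i}|=jr$. In these terms the model of [1] is the following.

**Signal Model 1.**

1. *(initial time)* The support $N_0$ has $S_0$ elements. Each of the levels $1,\dots,d-1$ holds $2S_a$ of them, and the rest are at level $d$.
2. *(transitions)* At every $t>0$ and for each $1\le j\le d$, exactly $S_a$ indices move from level $j-1$ to level $j$, and exactly $S_a$ move from level $j$ to level $j-1$. All other indices keep their level.

The size of each level is constant in time, so $|N_t|=S_0\ge2S_a$.

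**Definition 2.** Let $\mathcal A_t$, $\mathcal R_t$ and $\mathcal I_t$ be the sets of indices that make the moves $0\to1$, $1\to0$ and $1\to2$ at time $t$. Let $L_t=\{i:|x_{t,i}|\ge2r\}$.

All three inductions use the same property:
$$L_t\subseteq\hat N_t\subseteq N_t. \tag{$P_t$}$$
It says that there are no extras and that every miss is at level 1. Hence there are at most $2S_a$ misses and $|\hat N_t|\le S_0$. So $(P_t)$ is the first conclusion of [1, Theorem 1], and $(P_0)$ is its initial-time condition.

**Proposition 1.** *If $(P_{t-1})$ holds, then $|T|\le S_0$, $\Delta_e\subseteq\mathcal R_t$ and $\Delta\subseteq\mathcal A_t\cup\mathcal I_t$. In particular, $|\Delta_e|\le S_a$ and $|\Delta|\le2S_a$.*

*Proof:* The first two claims follow from $T\subseteq N_{t-1}$. Since $L_{t-1}\subseteq T$, an index in $\Delta$ was at level 0 or 1 at time $t-1$. In the first case it lies in $\mathcal A_t$. In the second it lies in $\mathcal I_t$, because $\mathcal R_t\cup\mathcal I_t$ accounts for all $2S_a$ indices that were at level 1, and $\mathcal R_t$ is disjoint from $N_t$. ∎

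## III. Stability of Modified-CS

Modified-CS penalizes only the entries outside the previous support estimate.

**Algorithm 1 (Modified-CS).** At each time $t$, with $T=\emptyset$ and $A_0$ in place of $A$ if $t=0$:

1. Let $\hat x_{t,\mathrm{modcs}}$ be any solution of
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{subject to}\quad\|y_t-A\beta\|\le\epsilon. \tag{1}$$
2. Set $\hat N_t=\{i:|(\hat x_{t,\mathrm{modcs}})_i|>\alpha\}$.

The error of step 1 need not be sparse, so restricted isometry does not apply to it directly. We apply it to a random sparse vector with the same mean.

**Lemma 1 (modified-CS error bound).** *Let $k\ge\max(2,|\Delta|)$ be an integer, and suppose that $\delta_{|N|+|\Delta_e|+k}\le1/4$. Then every solution $\hat x$ of (1) satisfies $\|\hat x-x\|\le4\epsilon$.*

*Proof:* Let $h=\hat x-x$ and $U=N\cup T$, so that $|U|=|N|+|\Delta_e|$. Put $u=h_U$, $v=h_{U^c}$ and $\ell=\|v\|_1$. Since $x$ is feasible in (1), we have $\|Ah\|\le2\epsilon$ and
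$$\|x_\Delta+h_\Delta\|_1+\ell=\|\hat x_{T^c}\|_1\le\|x_\Delta\|_1 .$$
Therefore
$$\ell\le\|h_\Delta\|_1\le\sqrt k\,\|u\|. \tag{2}$$

Let $Z$ equal $\ell\,\mathrm{sgn}(v_i)\mathbf e_i$ with probability $|v_i|/\ell$, and let $Z=0$ if $\ell=0$. Then $\mathbb EZ=v$ and $\|Z\|=\ell$. Also $\|AZ\|^2\le\frac54\ell^2$, because $Z$ has at most one nonzero entry. Take independent copies $Z_1,\dots,Z_k$ of $Z$ and set
$$z=u+\frac{Z_1+\dots+Z_k}{k}.$$
The mean of $z$ is $h$, and variances of independent terms add, so
$$\mathbb E\|z\|^2=\|h\|^2+\frac{\ell^2-\|v\|^2}{k}\ \ge\ \|u\|^2+\frac12\|v\|^2+\frac{\ell^2}{k},$$
$$\mathbb E\|Az\|^2=\|Ah\|^2+\frac{\mathbb E\|AZ\|^2-\|Av\|^2}{k}\ \le\ 4\epsilon^2+\frac54\cdot\frac{\ell^2}{k}.$$
Every realization of $z$ has at most $|U|+k$ nonzero entries, so $\frac34\|z\|^2\le\|Az\|^2$. Taking expectations and then using (2),
$$\frac34\|u\|^2+\frac38\|v\|^2\ \le\ 4\epsilon^2+\frac{\ell^2}{2k}\ \le\ 4\epsilon^2+\frac12\|u\|^2 .$$
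Hence $\frac14\|h\|^2\le\frac14\|u\|^2+\frac38\|v\|^2\le4\epsilon^2$. ∎

### A. Stability result for modified-CS

**Theorem 1 (Stability of modified-CS).** *Run Algorithm 1 on a sequence obeying Signal Model 1. Suppose that*

1. *(threshold) $\alpha\ge4\epsilon$;*
2. *(measurements) $\delta_{S_0+3S_a}\le1/4$;*
3. *(rate of increase) $2r>\alpha+4\epsilon$;*
4. *(initial time) $(P_0)$ holds.*

*Then*

1. *for all $t\ge0$, $(P_t)$ holds, so there are no extras, there are at most $2S_a$ misses, all of magnitude $r$, and $|\hat N_t|\le S_0$;*
2. *for all $t>0$, $|T|\le S_0$, $|\Delta_e|\le S_a$ and $|\Delta|\le2S_a$;*
3. *for all $t>0$, $\|x_t-\hat x_{t,\mathrm{modcs}}\|\le4\epsilon$.*

*Proof:* Assume $(P_{t-1})$. Proposition 1 gives claim 2 at time $t$, and Lemma 1 with $k=2S_a$ then gives claim 3. Thus the entries of $\hat x_{t,\mathrm{modcs}}$ have magnitude at most $4\epsilon\le\alpha$ outside $N_t$, and at least $2r-4\epsilon>\alpha$ on $L_t$. This is $(P_t)$, and the theorem follows by induction. ∎

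### B. Discussion

Theorem 1 of [1] assumes $\alpha=8.79\epsilon\le r$, $\delta_{S_0+3S_a}<(\sqrt2-1)/2$ and $(P_0)$. These imply our four conditions. Its conclusions are ours with $8.79\epsilon$ in place of $4\epsilon$, so it follows in full.

If $A_0$ satisfies $\delta_{2S_0}\le1/4$, then Lemma 1 with $T=\emptyset$ and $k=S_0$ gives claim 3 at $t=0$ as well. Condition 4 then follows from conditions 1 and 3.

Let us compare the proofs. All of them start from $\|Ah\|\le2\epsilon$ and an inequality like (2). The argument of [4] then proceeds as follows:

1. Sort the tail of $h$ and cut it into blocks.
2. Bound the $\ell_2$ norm of each block by the $\ell_1$ norm of the preceding one.
3. Obtain restricted orthogonality by polarization.
4. Split the head of $h$ in two, to keep the isometry order down, and sum the cross terms.
5. Solve for the head, and then return to the tail.

Sorted blocks and polarization also underlie the short textbook proof for $\delta_{2s}<1/3$ [14, Theorem 6.9], which has no noise and no set $T$. The route through [8], [10] replaces the blocks by a convex decomposition, whose existence needs its own proof.

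In Lemma 1 the random vector is explicit, and one inequality bounds head and tail together. The upper isometry bound is used only for single columns of $A$. On the dynamic side, Proposition 1 and $(P_t)$ replace the set identities and detection lemmas of [1].

### C. Limitations

With a general constant $\delta<1$ in place of $1/4$, the proof of Lemma 1 gives
$$(1-3\delta)\|u\|^2+\tfrac12(1-\delta)\|v\|^2\le4\epsilon^2 .$$
It therefore works only for $\delta<1/3$. The single-time bounds of [4], [8] allow larger $\delta$ and also cover compressible signals. The stability theorem of [1] needs neither feature.

## IV. Stability of Modified-CS with Add-LS-Del

This variant uses separate thresholds for adding and deleting indices. Write $\mathrm{LS}(U)$ for the vector that equals $A_U^\dagger y_t$ on $U$ and vanishes elsewhere.

**Algorithm 2 (Modified-CS with add-LS-del).** At each time $t$, with the same convention at $t=0$ as before:

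1. Compute $\xi=\hat x_{t,\mathrm{modcs}}$ from (1).
2. Set $T_{\mathrm{add}}=T\cup\{i:|\xi_i|>\alpha_{\mathrm{add}}\}$.
3. Set $\hat N_t=\{i\in T_{\mathrm{add}}:|\mathrm{LS}(T_{\mathrm{add}})_i|>\alpha_{\mathrm{del}}\}$, and output $\hat x_t=\mathrm{LS}(\hat N_t)$.

A *false addition* is an element of $T_{\mathrm{add}}\setminus(T\cup N_t)$. The only further tool we need is the standard least squares estimate, which is also used in [1], [3].

**Lemma 2 (LS error bound).** *Let $D=N\setminus U$. If $\delta_{|U|}<1/2$, then*
$$\|(\mathrm{LS}(U)-x)_U\|<\sqrt2\,\epsilon+2\theta_{|U|,|D|}\|x_D\| .$$

*Proof:* On $U$ the error equals $A_U^\dagger w+(A_U'A_U)^{-1}A_U'Ax_D$. The eigenvalues of $A_U'A_U$ exceed $1/2$, so $\|A_U^\dagger\|<\sqrt2$ and $\|(A_U'A_U)^{-1}\|<2$. Finally, $\|A_U'Ax_D\|\le\theta_{|U|,|D|}\|x_D\|$ by the definition of $\theta$. ∎

### A. Stability result for modified-CS with add-LS-del

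Put $\rho=2\sqrt{S_a}\,\theta_{S_0+2S_a,S_a}$.

**Theorem 2 (Stability of modified-CS with add-LS-del).** *Run Algorithm 2 on a sequence obeying Signal Model 1. Suppose that*

1. *(thresholds) $\alpha_{\mathrm{add}}$ produces at most $S_a$ false additions at each time, and $\alpha_{\mathrm{del}}=\sqrt2\epsilon+\rho r$;*
2. *(measurements) (a) $\delta_{S_0+3S_a}\le1/4$, and (b) $\rho<1/2$;*
3. *(rate of increase) (a) $2r>\alpha_{\mathrm{add}}+4\epsilon$, and (b) $r\ge\sqrt2\epsilon/(1-\rho)$;*
4. *(initial time) $(P_0)$ holds.*

*Then for all $t>0$,*

1. *$(P_t)$ holds;*
2. *$|T|\le S_0$, $|\Delta_e|\le S_a$ and $|\Delta|\le2S_a$;*
3. *$|T_{\mathrm{add}}|\le S_0+2S_a$, $|T_{\mathrm{add}}\setminus N_t|\le2S_a$ and $|N_t\setminus T_{\mathrm{add}}|\le S_a$;*
4. *$\|x_t-\hat x_t\|\le\sqrt2\epsilon+(2\theta_{S_0,2S_a}+1)\sqrt{2S_a}\,r$;*
5. *$\|x_t-\hat x_{t,\mathrm{modcs}}\|\le4\epsilon$.*

*Proof:* Lemma 1 controls the additions and Lemma 2 controls the deletions. See Appendix A.

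### B. Discussion

Theorem 2 of [1] has the same conditions 1, 2b, 3b and 4. In place of 2a and 3a it has the stronger conditions $\delta_{S_0+3S_a}<(\sqrt2-1)/2$ and $2r\ge\alpha_{\mathrm{add}}+8.79\epsilon$. Its conclusions are ours with $8.79\epsilon$ in claim 5.

## V. Stability of LS-CS

LS-CS applies ordinary $\ell_1$ minimization to the residual left by a least squares fit on $T$.

**Algorithm 3 (LS-CS).** Proceed as in Algorithm 2, except that for $t>0$ step 1 sets $\xi=\hat x_{t,\mathrm{CSres}}:=\mathrm{LS}(T)+\hat\beta$, where $\hat\beta$ solves
$$\min_\beta\|\beta\|_1\quad\text{subject to}\quad\|y_t-A\,\mathrm{LS}(T)-A\beta\|\le\epsilon. \tag{3}$$

The hypotheses of [1, Theorem 3] make the columns of $A$ so nearly orthogonal that a coherence estimate, of the kind used in [15], is enough. The following lemma is proved in Appendix B.

**Lemma 3 (CS-residual error bound).** *Let $k\ge\max(1,|\Delta|)$ and $g=(x-\mathrm{LS}(T))_T$. If $\delta_1\le1/4$ and $9k\,\theta_{1,1}\le1-\delta_1$, then*
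$$\|x-\hat x_{\mathrm{CSres}}\|\le3.1\epsilon+2\|g\|_1/\sqrt k .$$

### A. Stability result for LS-CS

Put $\theta=\theta_{S_0,2S_a}$ and
$$B=\bigl(4+2\sqrt{S_0/S_a}\bigr)\epsilon+7\theta\sqrt{S_0}\,r .$$

**Theorem 3 (Stability of LS-CS).** *Run Algorithm 3 on a sequence obeying Signal Model 1. Assume conditions 1, 2b, 3b and 4 of Theorem 2, together with*

1. *(measurements) $\delta_1\le1/4$, $\delta_{S_0+2S_a}<1/2$ and $18S_a\theta\le1-\delta_1$;*
2. *(rate of increase) $2r\ge\alpha_{\mathrm{add}}+B$.*

*Then for all $t>0$, claims 1–4 of Theorem 2 hold and $\|x_t-\hat x_{t,\mathrm{CSres}}\|\le B$.*

*Proof:* Lemma 3 takes the place of Lemma 1 in the induction. See Appendix C.

### B. Discussion

We check that this implies [1, Theorem 3]. That theorem assumes conditions 1, 2b, 3b and 4 of Theorem 2, as well as $\delta_{S_0+2S_a}<1/2$ and $\delta:=\delta_{4S_a}<(\sqrt2-1)/2$. In particular, $\delta_1\le\delta<1/4$. At $|\Delta|=2S_a$, its constants are $C'=C_1+C_2\sqrt{S_0/S_a}$ and $C''=2C_2\sqrt{S_0}$, where
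$$C_1=\frac{4\sqrt{1+\delta}}{1-(\sqrt2+1)\delta}\ge4,\qquad C_2=2\,\frac{1+(\sqrt2-1)\delta}{1-(\sqrt2+1)\delta}\ge\frac2{1-\delta}.$$
Its remaining hypotheses, condition 2c and the $|\Delta|=2S_a$ term of condition 3, give
$$\gamma:=(2+\sqrt2)\sqrt{S_a}\,\theta C''<1,\qquad 2r\ge\alpha_{\mathrm{add}}+C'\epsilon+\gamma r .$$

Since $S_0\ge2S_a$, the first inequality yields $(8+8\sqrt2)S_a\theta<1-\delta$, and hence $18S_a\theta\le1-\delta_1$. Since $C_1\ge4$ and $C_2\ge2$, we have $B\le C'\epsilon+\gamma r$, so the second inequality yields our rate condition. Finally, $B\le C'\epsilon+r$, whereas the error bound of [1] is at least $C'\epsilon+(\theta C''+1)\sqrt{2S_a}\,r$.

**Remark 2.** Sec. III is valid as written for $\epsilon=0$. Theorems 2 and 3 also hold for $\epsilon=0$ provided the inequality involving $2r$ and $\alpha_{\mathrm{add}}$ is strict. The detection lemmas of [1] need the same strictness, since an estimate of magnitude exactly $\alpha_{\mathrm{add}}$ is not added. In this case Lemma 2 holds with $\le$, which suffices in Appendix A because $\alpha_{\mathrm{del}}=\rho r<r$.

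## VI. Conclusions

The stability of modified-CS follows from one second-moment computation and the inclusions $L_t\subseteq\hat N_t\subseteq N_t$, with better constants than in [1]. A least squares estimate extends the result to add-LS-del, and a coherence estimate extends it to LS-CS. We have not treated the variants in [1] that additionally assume a spread-out least squares error.

## Appendix

### A. Proof of Theorem 2

Assume $(P_{t-1})$. Proposition 1 gives claim 2, and Lemma 1 with $k=2S_a$ gives claim 5. By conditions 3a and 2a,
$$\|x_t-\xi\|<2r-\alpha_{\mathrm{add}}\qquad\text{and}\qquad\delta_{S_0+2S_a}<1/2. \tag{4}$$
The rest of the proof uses conditions 2a and 3a only through (4).

*Additions.* By (4), $L_t\subseteq T_{\mathrm{add}}$. Proposition 1 then shows that $D:=N_t\setminus T_{\mathrm{add}}\subseteq\Delta\setminus L_t\subseteq\mathcal A_t$. So $|D|\le S_a$ and $\|(x_t)_D\|\le\sqrt{S_a}\,r$. The set $T_{\mathrm{add}}\setminus N_t$ consists of $\Delta_e$ and the false additions, so it has at most $2S_a$ elements. This proves claim 3.

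*Deletions.* By Lemma 2, at each index of $T_{\mathrm{add}}$ the vector $\mathrm{LS}(T_{\mathrm{add}})$ differs from $x_t$ by less than $\sqrt2\epsilon+\rho r=\alpha_{\mathrm{del}}$. So every index outside $N_t$ is deleted. Condition 3b says that $\alpha_{\mathrm{del}}\le r$. Hence on $L_t$ the estimates have magnitude greater than $2r-\alpha_{\mathrm{del}}\ge\alpha_{\mathrm{del}}$, and these indices are kept. This proves $(P_t)$ and closes the induction.

*Output.* By $(P_t)$, $|\hat N_t|\le S_0$, and the part of $x_t$ outside $\hat N_t$ has at most $2S_a$ nonzero entries and norm at most $\sqrt{2S_a}\,r$. Lemma 2 with $U=\hat N_t$ and the triangle inequality give claim 4. ∎

### B. Proof of Lemma 3

The vector $\beta=x-\mathrm{LS}(T)=x_\Delta+g$ is feasible in (3). Let $h=\hat\beta-\beta=\hat x_{\mathrm{CSres}}-x$, $H=\|h\|$ and $\eta=\|g\|_1/\sqrt k$. Then $\|Ah\|\le2\epsilon$. Since $g$ vanishes on $\Delta$, optimality gives
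$$\|x_\Delta\|_1+\|g\|_1\ge\|\beta+h\|_1\ge\|x_\Delta\|_1-\|h_\Delta\|_1+\|h_{\Delta^c}\|_1-\|g\|_1 .$$
Thus $\|h\|_1\le2\|h_\Delta\|_1+2\|g\|_1\le2\sqrt k\,(H+\eta)$. Separating the diagonal and off-diagonal terms of $\|Ah\|^2$, we get
$$4\epsilon^2\ge(1-\delta_1)H^2-\theta_{1,1}\|h\|_1^2\ge(1-\delta_1)\Bigl(H^2-\frac49(H+\eta)^2\Bigr)=\frac{1-\delta_1}{9}(H-2\eta)(5H+2\eta).$$
If $H\le2\eta$, there is nothing to prove. Otherwise the last expression is at least $\frac5{12}(H-2\eta)^2$, so $H-2\eta\le\sqrt{48/5}\,\epsilon\le3.1\epsilon$. ∎

### C. Proof of Theorem 3

Assume $(P_{t-1})$. Proposition 1 gives claim 2 and $\|(x_t)_\Delta\|^2\le S_ar^2+S_a(2r)^2=5S_ar^2$. By Cauchy–Schwarz and Lemma 2 with $U=T$,
$$\|g\|_1\le\sqrt{S_0}\,\bigl(\sqrt2\epsilon+2\theta\sqrt{5S_a}\,r\bigr).$$
Since $\theta_{1,1}\le\theta$, Lemma 3 applies with $k=2S_a$ and gives
$$\|x_t-\xi\|\le\bigl(3.1+2\sqrt{S_0/S_a}\bigr)\epsilon+2\sqrt{10}\,\theta\sqrt{S_0}\,r<B\le2r-\alpha_{\mathrm{add}} .$$
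So (4) holds, and the rest of Appendix A gives claims 1, 3 and 4. ∎
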